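# Irreducible uncertainty about the learning rate in Generalised Bayesian Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Generalised Bayesian Inference the learning rate can be given a posterior of its own, and the Gibbs posterior can be averaged over it. We ask how concentrated the learning-rate posterior can be if the resulting joint credible regions are to have correct frequentist coverage, and give a sharp answer for regular losses. Unless the score covariance is proportional to the Hessian, no concentrating posterior, and hence no estimator of the rate, is calibrated at even two levels. Calibration at all levels is nevertheless possible. We identify the least dispersed limit of a regular calibrated posterior, and show that it alone minimises the volume of the credible regions at every level. It is attained by a hierarchical form of pooled calibration, and also by a rule computed from one pilot posterior. In a two-stage modular posterior, a distribution of rates calibrates the stages jointly if and only if their scores are uncorrelated.

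**Keywords:** Generalised Bayesian inference; Learning rate; Frequentist coverage; Pooled calibration; Multi-modular inference.

## 1 Introduction

Generalised Bayesian Inference (GBI; Bissiri et al., 2016) updates a prior $\pi(\phi)$ on an open set $\Omega_\phi\subseteq\mathbb R^d$ using a loss $\ell(\phi;\mathbf x)=\sum_i\ell(\phi;x_i)$. The result is the Gibbs posterior
$$\pi_\eta(\phi\mid\mathbf x)\propto e^{-\eta\,\ell(\phi;\mathbf x)}\pi(\phi),\tag{1}$$
in which the analyst must supply the *learning rate* $\eta>0$.

Lee et al. (2025) use held-out data to construct two posteriors for $\eta$. Their *product* posterior concentrates as held-out data accumulate, while their *pooled* posterior stays diffuse. They plug a point estimate into (1), and leave for future work the averaged belief update
$$\bar\pi(\phi\mid\mathbf x)=\int\pi_\eta(\phi\mid\mathbf x)\,\rho(d\eta),\tag{2}$$
where $\rho$ is the posterior for $\eta$. Concentration is usually a virtue, and we ask whether it is one here. *How concentrated can $\rho$ be, if the credible regions of (2) are to cover the pseudo-true parameter at their nominal rates?*

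Our contribution is a sharp answer. Let $H$ be the Hessian of the risk, $V$ the covariance of the score, and $\lambda_1,\dots,\lambda_d$ the eigenvalues of $H^{-1}V$. If these are not all equal, then no concentrating $\rho$ gives correct coverage at two different levels, however it depends on the data. The posterior for $\eta$ should instead converge to
$$G^*=\text{the law of }\Big(\sum_{i=1}^d\lambda_iU_i\Big)^{-1},\qquad U\sim\operatorname{Dirichlet}(\tfrac12,\dots,\tfrac12).\tag{3}$$
This gives correct coverage at every level, with the least dispersion in $\eta$ and the smallest credible regions. We also show that the pooled likelihood of Lee et al. learns $G^*$ when it is used hierarchically.

Section 2 sets out the problem and gives the lower bounds. Section 3 gives two ways to attain them, and Section 4 treats multi-modular models. Proofs are in the Appendices.

## 2 Coverage of the averaged belief update

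Let $\bar{\mathbf x}=(x_1,\dots,x_N)$ be the full data and $\tilde\phi$ the pseudo-true parameter, which minimises the risk. A *rule* is a sequence of distributions $\rho_N$ on $(0,\infty)$ computed from $\bar{\mathbf x}$, possibly with independent randomisation. Plug-in estimators are rules for which $\rho_N$ is a point mass. We use $\rho_N$ and $\bar{\mathbf x}$ in (2).

Define the deviance
$$D_N(\phi)=2\{\ell(\phi;\bar{\mathbf x})-\inf\ell(\cdot\,;\bar{\mathbf x})\},$$
and let $c_N(\gamma)$ be its $\gamma$-quantile under $\bar\pi$. The level-$\gamma$ credible region is
$$C_N(\gamma)=\{\phi:D_N(\phi)\le c_N(\gamma)\}.$$
Since $\bar\pi/\pi$ decreases with the loss, this is the region of highest posterior density relative to the prior. It does not depend on the parameterisation.

### 2.1 Simple example illustrating the need for a random rate

Suppose the $x_i$ are iid $N(\mu^*,\operatorname{diag}(10,10,1,1))$ and we fit $N(\phi,I_4)$ with a flat prior. Under $\pi_\eta$ the deviance is distributed as $\chi^2_4/\eta$. Writing $t=1/\eta$,
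$$\pi_\eta(D_N>q\mid\bar{\mathbf x})=\Big(1+\frac q{2t}\Big)e^{-q/(2t)}=\frac{\partial}{\partial t}\big\{te^{-q/(2t)}\big\}.$$
In repeated sampling $D_N(\mu^*)$ is a sum of independent exponentials with means 20 and 2, so
$$\Pr\{D_N(\mu^*)>q\}=\tfrac19\big(10e^{-q/20}-e^{-q/2}\big).$$
No single $t$ makes these tails agree. However, the second is the average of the first over $t\sim U[1,10]$. This distribution of rates therefore gives exact coverage at every level and every $N$. Table 1 is computed from the two formulae.

| Choice of rate | $\gamma=0.5$ | $0.8$ | $0.95$ | $0.99$ |
|---|---|---|---|---|
| Bayes, $\eta=1$ | 0.081 | 0.182 | 0.310 | 0.428 |
| Matched mean deviance, $\eta=2/11$ | 0.559 | 0.786 | 0.918 | 0.971 |
| Tuned at level 0.5 | 0.500 | 0.733 | 0.884 | 0.953 |
| Tuned at level 0.95 | 0.629 | 0.843 | 0.950 | 0.986 |
| $1/\eta\sim U[1,10]$ | 0.500 | 0.800 | 0.950 | 0.990 |

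*Table 1: Coverage of $C_N(\gamma)$ in the normal example.*

### 2.2 Related literature

Methods for repairing the coverage of (1) fall into two groups. The first selects one rate. Syring and Martin (2019) and Sugasawa (2026) tune it at a chosen level, and Tanaka (2026) tunes it for a chosen scalar functional. Lyddon et al. (2019), Onizuka (2026) and Luo and Cacicedo Germano (2026) match a summary of the sandwich covariance. It is well known that one rate cannot match that covariance unless $V\propto H$, and Luo and Cacicedo Germano quantify the remaining error. Ray et al. (2026) prove Bernstein–von Mises theorems for data-dependent rates. The second group leaves the family (1) and corrects the shape of the posterior (Ribatet et al., 2012; Müller, 2013; Frazier et al., 2023). We determine what can be achieved by inference on $\eta$ alone.

Several of our ingredients are classical. The deviance at $\tilde\phi$ has a weighted chi-square limit (Kent, 1982). Such a law is a scale mixture of chi-squares, and its comparison with a single scaled chi-square is studied by Diaconis and Perlman (1990) and Yu (2009). For a non-random rate, Theorem 1 reduces to a single-crossing property of that kind; see also Lewis and Thompson (1981). To treat arbitrary rules we use the Hájek–Le Cam device of averaging over local alternatives. Seeking the sharpest calibrated distribution follows Gneiting et al. (2007). To our knowledge, the resulting bounds for learning-rate posteriors, the rules attaining them and the two-stage criterion are new.

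### 2.3 Asymptotic limits on concentration

#### 2.3.1 Regularity conditions

For a sample of size $m$, let $\phi_m(h)=\tilde\phi+(mH)^{-1/2}h$ and
$$R_m(h)=\sum_{i=1}^m\{\ell(\phi_m(h);x_i)-\ell(\tilde\phi;x_i)\}.$$
The loss is finite on $\Omega_\phi$, and we set $R_m=\infty$ elsewhere.

**Assumption 1 (Regular loss).** The data are strictly stationary and strongly mixing. There are positive definite matrices $H$ and $\Lambda$, and functions $W_m$ of $x_1,\dots,x_m$ converging in law to $N(0,\Lambda)$, such that the following hold.

(i) For every $M$, $\ \sup_{|h|\le M}\big|R_m(h)-|h|^2/2+h^\top W_m\big|\xrightarrow{p}0$.

(ii) $\lim_{M\to\infty}\liminf_m\Pr\{R_m(h)\ge\min(|h|,\sqrt m)\text{ for all }|h|\ge M\}=1$.

(iii) The prior is a probability density, continuous and positive at $\tilde\phi$, and the posteriors (1) are proper.

A lower bound must exclude rules that simply know $\tilde\phi$. We do this in the usual way, by asking for coverage to survive small changes in the data distribution.

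**Assumption 2 (Local perturbations).** For each $h\in\mathbb R^d$ there is a law $P_{N,h}$ for $\bar{\mathbf x}$ with pseudo-true parameter $\tilde\phi_{N,h}=\phi_N(h+o(1))$. The true law is $P_{N,0}$, and under it
$$\log(dP_{N,h}/dP_{N,0})=h^\top\Lambda^{-1}W_N-\tfrac12h^\top\Lambda^{-1}h+o_p(1).$$

The following sufficient conditions allow non-smooth losses such as that of quantile regression.

**Proposition 1 (Convex losses).** *Let the $x_i$ be iid from $p^*$ and let $\ell(\cdot\,;x)$ be convex on a convex $\Omega_\phi$. Suppose it is almost surely differentiable at $\tilde\phi$, with gradient $\dot\ell(x)$, and is Lipschitz on a fixed neighbourhood of $\tilde\phi$ with a square-integrable constant. Suppose also that*
$$E\{\ell(\tilde\phi+t;x)-\ell(\tilde\phi;x)\}=\tfrac12t^\top Ht+o(|t|^2),$$
*that $H$ and $V=E\,\dot\ell\dot\ell^\top$ are positive definite, and that Assumption 1(iii) holds. Then Assumptions 1 and 2 hold with $\Lambda=H^{-1/2}VH^{-1/2}$.*

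Write the coverage as
$$\operatorname{cvg}_{N,h}(\gamma)=P_{N,h}\{\tilde\phi_{N,h}\in C_N(\gamma)\}.$$
A rule is *calibrated at level $\gamma$* if this tends to $\gamma$ for every $h$.

Let $F$ be the $\chi^2_d$ distribution function and $\chi_\gamma=F^{-1}(\gamma)$. Let $\mathcal P$ be the compact metric space of distributions on $[0,\infty]$ under weak convergence. For $G\in\mathcal P$ and $0<q<\infty$ put
$$F_G(q)=\int F(\eta q)\,G(d\eta),\qquad\kappa(\eta,q)=\Big(\frac\eta{2\pi}\Big)^{d/2}e^{-\eta q/2},\qquad\kappa(G,q)=\int\kappa(\eta,q)\,G(d\eta),$$
with $\kappa(\infty,q)=0$. For a constant $b_d$,
$$F_G'(q)=b_d\,q^{d/2-1}\kappa(G,q).\tag{4}$$
Since $\kappa(G,\cdot)$ is a Laplace transform, $F_G$ is analytic and determines $G$ on $(0,\infty)$.

Define $G^*$ by (3), with $\lambda_i$ the eigenvalues of $\Lambda$. Equivalently, $G^*$ is the law of $1/(u^\top\Lambda u)$ for $u$ uniform on the unit sphere. If $W=\Lambda^{1/2}Z$ with $Z$ standard normal, then $|W|^2=|Z|^2\,u^\top\Lambda u$, where $u=Z/|Z|$ is independent of $|Z|$. Hence
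$$Q=|W|^2\quad\text{has distribution function}\quad F_*:=F_{G^*}.\tag{5}$$

#### 2.3.2 Posteriors that concentrate

A rule *concentrates* if there are statistics $\hat\eta_N$ such that the distance in $\mathcal P$ from $\rho_N$ to $\delta_{\hat\eta_N}$ tends to zero in probability. The $\hat\eta_N$ may stay random, or drift to $0$ or $\infty$. Every plug-in rule concentrates. So does the product posterior of Lee et al. (2025), when their Theorem 2 applies for almost every training sample.

**Theorem 1 (Concentration prevents calibration).** *Suppose Assumptions 1 and 2 hold and $\Lambda$ is not a multiple of the identity. For $0<\gamma_1<\gamma_2<1$ let*
$$\gamma^\dagger=\max\Big\{\int F_*(\chi_{\gamma_2}/\eta)\,\nu(d\eta)\ :\ \nu\in\mathcal P,\ \int F_*(\chi_{\gamma_1}/\eta)\,\nu(d\eta)\le\gamma_1\Big\}.$$
*Then $\gamma^\dagger<\gamma_2$. Every concentrating rule with $\limsup_N\operatorname{cvg}_{N,h}(\gamma_1)\le\gamma_1$ for all $h$ satisfies*
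$$\inf_h\liminf_N\operatorname{cvg}_{N,h}(\gamma_2)\le\gamma^\dagger,$$
*and the bound is attained. In particular, no concentrating rule is calibrated at two levels.*

A concentrating rule that is correct at one level thus undercovers at every higher level. The shortfall can be almost all of $\gamma_2-\gamma_1$. With $r=\chi_{\gamma_2}/\chi_{\gamma_1}$ we have
$$\gamma^\dagger\le\gamma_1+\sup_q\{F_*(rq)-F_*(q)\}.$$
Take $\Lambda=\operatorname{diag}(d,1,\dots,1)$ and let $d\to\infty$. Then $r\to1$ and $Q/d$ converges in law to $1+\chi_1^2$, so $\gamma^\dagger\to\gamma_1$.

#### 2.3.3 The least dispersed calibrated limit

We measure the size of a region by
$$v_N(\gamma)=\det(NH)^{1/2}\,\frac{\operatorname{vol}C_N(\gamma)}{\operatorname{vol}\{h:|h|\le1\}},$$
and put $v^*(\gamma)=F_*^{-1}(\gamma)^{d/2}$. We measure the dispersion of a distribution of rates by
$$S(G)=m_+(G)\,m_-(G),\qquad m_\pm(G)=\int\eta^{\pm d/2}\,G(d\eta).$$
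This is the ratio of the arithmetic and harmonic means of the volume scale $\eta^{-d/2}$. It is unchanged when all rates are multiplied by a constant, and $S(G)\ge1$ with equality only for point masses.

A rule is *regular* if, under every $P_{N,h}$, it converges in law to the same random distribution $\rho$ on $(0,\infty)$. We allow random limits because the pooled posterior of Lee et al. has one.

**Theorem 2 (Optimal limit).** *Suppose Assumptions 1 and 2 hold.*

*(i) Let $\rho_N\xrightarrow{p}G$, a non-random distribution on $(0,\infty)$. The rule is calibrated at every level if and only if $G=G^*$, and then $v_N(\gamma)\xrightarrow{p}v^*(\gamma)$.*

*(ii) Every rule with $\liminf_N\operatorname{cvg}_{N,h}(\gamma)\ge\gamma$ for all $h$ satisfies*
$$\sup_{h,M}\ \limsup_N\ E_{N,h}\min\{v_N(\gamma),M\}\ge v^*(\gamma).$$

*(iii) Let a regular rule with limit $\rho$ be calibrated at every level. Unless $\rho=G^*$ almost surely,*
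$$\Pr\{S(\rho)>S(G^*)\}>0,$$
*and for all but countably many $\gamma$ the limit law of $v_N(\gamma)$ has mean greater than $v^*(\gamma)$.*

So $S(G^*)$ is the smallest dispersion that a regular calibrated posterior can guarantee, and only convergence to $G^*$ achieves it. This uncertainty does not shrink with more data. It reflects the fact that different directions in parameter space call for different rates.

## 3 Learning-rate posteriors that attain the bounds

The law $G^*$ depends on the unknown $\Lambda$. We give two rules that converge to it. Neither uses derivatives of the loss or estimates a matrix.

### 3.1 Hierarchical pooled calibration

For training data $\mathbf x$ of size $n$ and held-out data $\mathbf y$ of size $J$, the pooled likelihood of Lee et al. (2025) is
$$p_\eta(\mathbf y\mid\mathbf x)=\int e^{-\ell(\phi;\mathbf y)}\,\pi_\eta(\phi\mid\mathbf x)\,d\phi.$$
They take $e^{-\ell}$ to be the likelihood of $\mathbf y$, but we do not need this.

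When $n\to\infty$ and $J/n\to\infty$, Lemma A.3 shows that the pooled likelihood becomes proportional to $\kappa(\eta,Q')$, where $Q'=|W_n|^2$. By (4), this is the likelihood of a *single* observation $Q'\sim\chi^2_d/\eta$, so plugging in its maximiser $d/Q'$ is costly. In the setting of Proposition 1, $Q'$ is asymptotically independent of $D_N(\tilde\phi)$. Even when $\Lambda=I$, the nominal 95% region then has limiting coverage $\Pr(F_{d,d}\le\chi_{0.95}/d)$. This is 0.70 for $d=1$ and 0.75 for $d=2$.

By (5), however, $Q'$ behaves exactly as if its rate had been drawn from $G^*$. This suggests using several training sets, as in subsampling (Politis and Romano, 1994), and giving each its own rate.

Split the data into consecutive blocks $\mathbf x_1,\dots,\mathbf x_K$ of size $n$ and a block $\mathbf y$ of size $J$. Let $G$ be a distribution on a lattice $\mathcal L_N\subset(0,\infty)$ of $B$ points, with a $\operatorname{Dirichlet}(1,\dots,1)$ prior $\Pi$. Put
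$$\Pi_N(dG)\propto\Pi(dG)\prod_{k=1}^K\int p_\eta(\mathbf y\mid\mathbf x_k)\,G(d\eta),\qquad\rho_N=\int G\,\Pi_N(dG).\tag{6}$$
Thus $\rho_N$ is the posterior predictive distribution for the rate of a new data set. A Gibbs sampler for (6) alternates between drawing each block's rate from its pooled posterior with prior $G$, and drawing $G$ from a Dirichlet distribution.

**Theorem 3 (Pooled consistency for $G^*$).** *Suppose Assumption 1 holds. Let $n$, $K$, $J/n$ and $K/B$ tend to infinity, and let the distance from each $\eta>0$ to $\mathcal L_N$ tend to zero. Then the rule (6) satisfies $\rho_N\xrightarrow{p}G^*$, and $\Pr\{\tilde\phi\in C_N(\gamma)\}\to\gamma$ for every $\gamma$. Under Assumption 2 it is calibrated at every level and attains the bounds in Theorem 2.*

The data need not be independent, so (6) also corrects for serial dependence that the loss ignores.

### 3.2 Pointwise safe rates

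For iid data no split is needed. Let $\hat\phi$ minimise the loss, put $\Delta_i(\phi)=\ell(\phi;x_i)-\ell(\hat\phi;x_i)$, and define
$$\hat\eta(\phi)=\frac{2\sum_{i=1}^N\Delta_i(\phi)}{\sum_{i=1}^N\Delta_i(\phi)^2}.\tag{7}$$
Set $\hat\eta(\phi)=1$ if this is zero or undefined.

To second order, (7) is the non-zero root of $N^{-1}\sum_ie^{-\eta\Delta_i(\phi)}=1$. It is therefore a pointwise form of the largest rate allowed by the central condition of van Erven et al. (2015). Related direction-dependent factors are used to adjust likelihood ratios by Chandler and Bate (2007) and Pace et al. (2011).

**Theorem 4 (Safe rates).** *Under the conditions of Proposition 1, fix any $\eta_0>0$ and let $\rho_N$ be the law of $\hat\eta(\phi)$ for $\phi\sim\pi_{\eta_0}(\cdot\mid\bar{\mathbf x})$. Then $\rho_N\xrightarrow{p}G^*$.*

The central condition takes the worst pointwise rate, which near $\tilde\phi$ is $1/\max_i\lambda_i$, the lower endpoint of $G^*$. The magnitude adjustment $d/\operatorname{tr}\Lambda$ of Ribatet et al. (2012) is the harmonic mean of $G^*$. Coverage at all levels calls for the whole distribution.

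## 4 Learning rates for multi-modular models

Cut and semi-modular posteriors are sequential-Gibbs posteriors (Winter et al., 2023; Lee et al., 2025). Consider two stages,
$$\pi_{\eta_1}(\varphi\mid\bar{\mathbf x})\,\pi_{\eta_2}(\theta\mid\varphi,\bar{\mathbf x}),$$
with losses $\ell_1(\varphi)$ and $\ell_2(\theta;\varphi)$ and parameter dimensions $d_1$ and $d_2$. Any weight on a suspect module is treated as part of $\ell_1$. The stage deviances are
$$D_1=2\{\ell_1(\varphi)-\inf\ell_1\},\qquad D_2=2\{\ell_2(\theta;\varphi)-\inf\ell_2(\cdot\,;\varphi)\}.$$
We assume the deviance forms of the usual Bernstein–von Mises and central limit theorems.

**Assumption 3 (Two stages).**

(i) For each $(\eta_1,\eta_2)$, the posterior law of $(D_1,D_2)$ converges weakly in probability to that of $(X_1/\eta_1,X_2/\eta_2)$, with independent $X_j\sim\chi^2_{d_j}$.

(ii) At the pseudo-true parameters, $(D_1,D_2)$ converges in law to $(|W^{(1)}|^2,|W^{(2)}|^2)$. The standardised scores $W^{(1)},W^{(2)}$ are jointly normal with mean zero and covariance blocks $\Lambda_{ij}$, and $\Lambda_{11},\Lambda_{22}$ are positive definite.

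A distribution $G$ on $(0,\infty)^2$ *calibrates the stages jointly* if, for all $q_1,q_2$, the $G$-averaged posterior probability of $\{D_1\le q_1,D_2\le q_2\}$ and its coverage have the same limit. Let $G_j^*$ be the law (3) for $\Lambda_{jj}$.

By (5), each stage can be calibrated separately. One might hope to reproduce dependence between the stages by making their rates dependent. This never succeeds.

**Theorem 5 (Joint calibration).** *Under Assumption 3, some $G$ calibrates the stages jointly if and only if $\Lambda_{12}=0$. In that case $G=G_1^*\otimes G_2^*$ is the only solution.*

The condition holds for a Cut posterior built from independent modules, however misspecified they are, because the two deviances at the pseudo-true parameters use separate data. It need not hold in semi-modular inference, where the suspect data enter both stages.

## 5 Discussion

When $V$ is not proportional to $H$, the target of inference for the learning rate is a distribution. A posterior for $\eta$ that concentrates cannot give correct coverage at two levels, while one that converges to $G^*$ gives it at all levels. This is a frequentist reason to use the averaged update (2), and to use the pooled likelihood hierarchically.

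There are three limitations. First, the results are asymptotic at fixed $d$, and we have not studied the choice of $n$, $K$ and $J$ in finite samples. Second, they concern joint regions. In standardised coordinates the limiting averaged posterior is the sandwich normal averaged over rotations, so intervals for linear contrasts are correct on average over directions but need not be correct individually. Third, optimality is within the class (2). Methods that change the shape of the posterior can give smaller regions.

## Appendix A: Local approximations

### A.1 Reduction to fixed data sequences

Call a sequence of data sets of sizes $m\to\infty$ *tame* if:

- $W_m\to w\ne0$;
- $R_m(h)\to|h|^2/2-h^\top w$ locally uniformly;
- the inequality in Assumption 1(ii) holds with a single $M$.

Given $\epsilon>0$, choose $M$ large, and let $M_m\to\infty$ and $\delta_m\to0$ slowly. Let $\mathcal E_m$ be the event that $1/M\le|W_m|\le M$, that the inequality in (ii) holds, and that the supremum in (i) over $|h|\le M_m$ is at most $\delta_m$. Then $\Pr(\mathcal E_m)\ge1-\epsilon$ eventually, and every sequence of data sets taken from the $\mathcal E_m$ has a tame subsequence.

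A statistic that tends to zero along tame sequences therefore tends to zero uniformly on $\mathcal E_m$, and hence in probability. The same holds for a statistic of two data sets, whatever their dependence. Under Assumption 2, $P_{N,h}$ is contiguous to $P_{N,0}$, so convergence in probability carries over to $P_{N,h}$.

Let $a_m(h)=\pi(\phi_m(h))/\pi(\tilde\phi)$ and $z_m(\eta)=\int a_me^{-\eta R_m}dh$. Part (a) of the next lemma is a standard Laplace argument; compare Miller (2021).

**Lemma A.1.** *Along a tame sequence the following hold.*

*(a) For each $\eta>0$, $z_m(\eta)\to1/\kappa(\eta,|w|^2)$, and the law of $h$ under $\pi_\eta$ tends to $N(w,I/\eta)$ in total variation.*

*(b) $D_m(\phi_m(h))\to|h-w|^2$ locally uniformly.*

*(c) For each $q>0$, $\ \sup_{\eta>0}|\pi_\eta(D_m\le q)-F(\eta q)|\to0$.*

*(d) If $c_m\to c\in[0,\infty]$, the volume of $\{h:D_m(\phi_m(h))\le c_m\}$ tends to $c^{d/2}$ times that of the unit ball.*

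*Proof.* (a) Choose $\delta\in(0,1]$ such that $a_m\le2$ on $|h|\le\delta\sqrt m$. On this ball the integrand is dominated by a multiple of $e^{-\eta|h|}$. The integral over its complement is at most $e^{-\eta\delta\sqrt m}\int a_m=O(m^{d/2}e^{-\eta\delta\sqrt m})$. So $a_me^{-\eta R_m}$ converges in $L^1$ to $\exp\{-\eta(|h|^2/2-h^\top w)\}$, which gives both claims.

(b) We have $R_m(0)=0$ and $R_m>0$ outside a fixed ball. Hence $\inf R_m\to-|w|^2/2$.

(c) Convergence at each $\eta$ follows from (a) and (b). For $\eta'>\eta$ the ratio $\pi_{\eta'}/\pi_\eta$ decreases with $D_m$, so $\pi_\eta(D_m\le q)$ is non-decreasing in $\eta$. The limit increases continuously from 0 to 1, so convergence is uniform.

(d) If $c<\infty$, the tail inequality confines the sets to a fixed ball and (b) applies. If $c=\infty$, they eventually contain any given ball. ∎

**Lemma A.2.** *Let $(\rho,c)$ be a subsequential limit in law of $(\rho_N,c_N(\gamma))$ in $\mathcal P\times[0,\infty]$, under any $P_{N,h}$. Almost surely, $c=F_\rho^{-1}(\gamma)$ if $\rho$ is carried by $(0,\infty)$, and $c=\chi_\gamma/\eta$ if $\rho=\delta_\eta$ with $\eta\in[0,\infty]$. Also, for every $M$,*
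$$\min\{v_N(\gamma),M\}-\min\{c_N(\gamma)^{d/2},M\}\xrightarrow{p}0.$$

*Proof.* By Lemma A.1(c), $\bar\pi(D_N\le q)=F_{\rho_N}(q)+o_p(1)$. The events
$$\{c<q,\ F_\rho(q)<\gamma-\epsilon\}\quad\text{and}\quad\{c>q,\ F_\rho(q)>\gamma+\epsilon\}$$
are open, so they are null by the portmanteau theorem. Taking all rational $q,\epsilon>0$ identifies $c$. The last claim follows from Lemma A.1(d). ∎

### A.2 The pooled likelihood

**Lemma A.3.** *If $n\to\infty$ and $J/n\to\infty$, then $p_\eta(\mathbf y\mid\mathbf x)$ is proportional in $\eta$ to a function $L(\eta)$ satisfying*
$$\sup_{\eta>0}\big|L(\eta)-\kappa(\eta,|W_n|^2)\big|\xrightarrow{p}0.$$

*Proof.* Take both data sequences tame, and mark quantities computed from $\mathbf y$ with a prime. Put $\tau=\sqrt{n/J}$, so that $\phi_J(v)=\phi_n(\tau v)$. We may take
$$L(\eta)=\frac{1}{z_n(\eta)\,z_J'(1)}\int e^{-\eta R_n(\tau v)}\,a_J(v)\,e^{-R_J'(v)}\,dv.$$

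On $|v|>\tau^{-1/2}$ we eventually have $R'_J(v)\ge\tau^{-1/2}$, because $\tau^{-1/2}\le\sqrt J$. Also
$$\int e^{-\eta R_n(\tau v)}a_J(v)\,dv=\tau^{-d}z_n(\eta).$$
This region therefore contributes at most $\tau^{-d}\exp(-\tau^{-1/2})/z_J'(1)$, which is free of $\eta$ and tends to zero.

On $|v|\le\tau^{-1/2}$ we have $|R_n(\tau v)|\le\epsilon_n$ for some $\epsilon_n\to0$. By Lemma A.1(a) applied to $\mathbf y$, this region contributes between
$$(1-o(1))\,e^{-\eta\epsilon_n}/z_n(\eta)\quad\text{and}\quad e^{\eta\epsilon_n}/z_n(\eta),$$
where the $o(1)$ term is free of $\eta$.

The functions $e^{\pm\eta\epsilon_n}/z_n(\eta)$ are log-concave and converge pointwise to $\kappa(\eta,|w|^2)$, hence locally uniformly. Since $w\ne0$, the limit vanishes at both ends of $(0,\infty)$. Unimodality then makes the convergence uniform. ∎

### A.3 Proof of Proposition 1

Let $\psi=-H^{-1/2}\dot\ell$ and $W_m=m^{-1/2}\sum_i\psi(x_i)$. For fixed $M$, put
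$$e_m(x)=\sup_{|h|\le M}\big|\sqrt m\{\ell(\phi_m(h);x)-\ell(\tilde\phi;x)\}+h^\top\psi(x)\big|.$$
Differentiability, the Lipschitz bound and dominated convergence give
$$E\,e_m^2\to0.\tag{A.1}$$
Together with the risk expansion this implies $E\psi=0$, so $W_m$ converges in law to $N(0,\Lambda)$.

The variable $R_m(h)+h^\top W_m$ has mean tending to $|h|^2/2$ and variance at most $Ee_m^2$. Pointwise convergence in probability of convex functions is locally uniform (Pollard, 1991), which gives Assumption 1(i).

If $|W_m|\le M/2-2$ and the supremum in (i) is at most $M$, then $R_m\ge M$ on $|h|=M$. Convexity and $R_m(0)=0$ give $R_m(h)\ge|h|$ for $|h|\ge M$. This proves Assumption 1(ii).

For Assumption 2, let the observations be iid with density proportional to
$$\{1+\tanh(h^\top\Lambda^{-1}\psi/\sqrt N)\}\,p^*.$$
This path is differentiable in quadratic mean with score $h^\top\Lambda^{-1}\psi$, which gives the likelihood expansion (van der Vaart, 1998, Lemma 25.14 and Example 25.16). Next, $\sqrt N\tanh(h^\top\Lambda^{-1}\psi/\sqrt N)\to h^\top\Lambda^{-1}\psi$ in $L^2$. With (A.1), this gives
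$$N\,E_{N,h}\{\ell(\phi_N(v);x)-\ell(\tilde\phi;x)\}\to|v|^2/2-v^\top h.$$
The left side is convex in $v$, so its minimisers tend to $h$. ∎

## Appendix B: Proofs of Theorems 1 and 2

### B.1 Averaging over local perturbations

The next lemma says that, on average over $h$, any statistic behaves as if it were independent of the deviance at the target.

**Lemma B.1.** *Let $T_N$ be statistics with values in a compact metric space $\mathcal T$. There is a distribution $\nu$ on $\mathcal T$ with the following properties. For continuous $c:\mathcal T\to[0,\infty]$, writing $p_{N,h}=P_{N,h}\{D_N(\tilde\phi_{N,h})\le c(T_N)\}$,*
$$\inf_h\liminf_Np_{N,h}\ \le\ \int F_*(c)\,d\nu\ \le\ \sup_h\limsup_Np_{N,h}.\tag{B.1}$$
*For continuous $g:\mathcal T\to\mathbb R$,*
$$\int g\,d\nu\le\sup_h\limsup_NE_{N,h}\,g(T_N).\tag{B.2}$$

*Proof.* Pass to a subsequence along which $(T_N,W_N)$ converges in law under $P_{N,0}$. By Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6), it converges under $P_{N,h}$ to this limit law tilted by $\exp(h^\top\Lambda^{-1}W-h^\top\Lambda^{-1}h/2)$. Under the tilted law $P_h$, we have $W\sim N(h,\Lambda)$, and the conditional law of $T$ given $W$ is free of $h$.

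By Lemma A.1(b), $D_N(\tilde\phi_{N,h})=|W_N-h|^2+o_p(1)$. The portmanteau theorem gives
$$P_h\{|W-h|^2\le c(T)\}\ge\liminf_Np_{N,h},\qquad P_h\{|W-h|^2<c(T)\}\le\limsup_Np_{N,h}.\tag{B.3}$$

Now draw $h\sim N(0,\sigma^2\Lambda)$, and let $\nu_\sigma$ be the resulting marginal law of $T$. Given $(T,W)$,
$$W-h\sim N\Big(\frac W{1+\sigma^2},\ \frac{\sigma^2}{1+\sigma^2}\Lambda\Big).$$
Marginally $W/(1+\sigma^2)\sim N(0,\Lambda/(1+\sigma^2))$. So as $\sigma\to\infty$, the expected total variation distance from this conditional law to $N(0,\Lambda)$ tends to zero. By (5), the averages over $h$ of both probabilities in (B.3) are $\int F_*(c)\,d\nu_\sigma+o(1)$.

Take $\nu$ to be a weak limit point of $\nu_\sigma$. This gives (B.1). Averaging $E_hg(T)\le\limsup_NE_{N,h}g(T_N)$ over $h$ gives (B.2). ∎

### B.2 Proof of Theorem 1

The maximum defining $\gamma^\dagger$ exists, because the feasible set is compact and contains $\delta_\infty$. Let $\nu$ attain it. With $r=\chi_{\gamma_2}/\chi_{\gamma_1}>1$, define $g(u)=F(rF^{-1}(u))$ on $[0,1]$. Then $g(\gamma_1)=\gamma_2$ and
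$$g'(u)=r^{d/2}\exp\{-(r-1)F^{-1}(u)/2\},$$
so $g$ is strictly increasing and strictly concave.

Draw $\eta\sim\nu$ and $\eta^*\sim G^*$ independently, and set $Y=F(\chi_{\gamma_1}\eta^*/\eta)$. The constraint on $\nu$ says that $EY\le\gamma_1$. Hence
$$\gamma^\dagger=Eg(Y)\le g(EY)\le\gamma_2.$$
Equality throughout requires $Y=\gamma_1$ almost surely, that is, $\eta=\eta^*$. This is impossible, since the two are independent and $\eta^*$ is not constant. So $\gamma^\dagger<\gamma_2$.

For a concentrating rule, Lemma A.2 shows that the distance in $[0,\infty]$ between $c_N(\gamma_j)$ and $\chi_{\gamma_j}/\hat\eta_N$ tends to zero in probability under each $P_{N,h}$. Apply Lemma B.1 to $T_N=(\hat\eta_N,c_N(\gamma_1),c_N(\gamma_2))$. By (B.2), applied to these distances, the resulting law is carried by triples $(\eta,\chi_{\gamma_1}/\eta,\chi_{\gamma_2}/\eta)$. The upper bound in (B.1), at level $\gamma_1$, makes its first marginal feasible. The lower bound, at level $\gamma_2$, gives the stated inequality.

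To attain the bound, draw $\eta$ from the maximising $\nu$ independently of the data, truncate it to $[1/N,N]$, and plug it in. By Lemma A.2, the coverage at level $\gamma_j$ tends to $\int F_*(\chi_{\gamma_j}/\eta)\,d\nu$ for every $h$. ∎

### B.3 Proof of Theorem 2

(i) By Lemma A.2, $c_N(\gamma)\xrightarrow{p}F_G^{-1}(\gamma)$ and $v_N(\gamma)\xrightarrow{p}F_G^{-1}(\gamma)^{d/2}$. Under $P_{N,h}$, $D_N(\tilde\phi_{N,h})$ converges in law to $Q$. The coverage therefore tends to $F_*(F_G^{-1}(\gamma))$. This equals $\gamma$ for all $\gamma$ exactly when $F_G=F_*$, which by (4) means $G=G^*$. At $h=0$ this argument uses only Assumption 1.

(ii) Let $\Psi(v)=F_*(v^{2/d})$. By (4), $\Psi'(v)$ is proportional to $\kappa(G^*,v^{2/d})$, so $\Psi$ is strictly increasing and strictly concave. Let $\bar v$ be the supremum in the statement, which we may assume finite.

Apply Lemma B.1 to $T_N=c_N(\gamma)$. Lemma A.2 and (B.2) give $\int\min(c^{d/2},M)\,d\nu\le\bar v$ for every $M$, so $\int c^{d/2}d\nu\le\bar v$. By (B.1) and Jensen's inequality,
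$$\gamma\le\int\Psi(c^{d/2})\,d\nu\le\Psi(\bar v).$$
Hence $\bar v\ge v^*(\gamma)$.

(iii) Put $q_\gamma=F_\rho^{-1}(\gamma)$. By Lemma A.2, $c_N(\gamma)$ and $v_N(\gamma)$ converge in law to $q_\gamma$ and $q_\gamma^{d/2}$ under every $P_{N,h}$. Take $T_N=c_N(\gamma)$ in Lemma B.1. Applying (B.2) to $\pm g$ shows that $\nu$ is the law of $q_\gamma$, and (B.1) then gives
$$E\,F_*(q_\gamma)=\gamma.\tag{B.4}$$
By strict concavity of $\Psi$, we have $Eq_\gamma^{d/2}\ge v^*(\gamma)$, with equality only if $q_\gamma=F_*^{-1}(\gamma)$ almost surely.

Suppose equality holds for uncountably many $\gamma$. Choose a sequence of distinct such levels converging in $(0,1)$. Almost surely, the analytic functions $F_\rho$ and $F_*$ then agree on a set with a limit point in $(0,\infty)$, so $\rho=G^*$.

Otherwise the inequality is strict for all but countably many $\gamma$, which is the claim about volume. For any $G$ on $(0,\infty)$,
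$$\int_0^1F_G^{-1}(\gamma)^{d/2}\,d\gamma=m_-(G)\,E\{(\chi^2_d)^{d/2}\}.$$
Integrating the strict inequality over $\gamma$ therefore gives
$$E\,m_-(\rho)>m_-(G^*).\tag{B.5}$$

We also need a bound on $m_+$. The ratio $F(x)/x^{d/2}$ increases to a finite constant $b>0$ as $x\downarrow0$. By monotone convergence, $F_G(q)/q^{d/2}\to b\,m_+(G)$ as $q\downarrow0$. Write (B.4) as $E\{F_*(q_\gamma)/F_\rho(q_\gamma)\}=1$ and let $\gamma\downarrow0$, so that $q_\gamma\downarrow0$. Fatou's lemma gives
$$E\{1/m_+(\rho)\}\le1/m_+(G^*).$$
If $S(\rho)\le S(G^*)$ almost surely, it follows that
$$E\,m_-(\rho)\le S(G^*)\,E\{1/m_+(\rho)\}\le m_-(G^*),$$
contradicting (B.5). ∎

## Appendix C: Proofs of Theorems 3 and 4

### C.1 Proof of Theorem 3

A few blocks may have very irregular pooled likelihoods. We limit their effect by comparing each $G$ with a midpoint, as Pfanzagl (1988) does for mixture maximum likelihood.

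**Set-up.** Let $L_k$ be the function of Lemma A.3 for block $k$, and write $L_k(G)=\int L_k\,dG$. Let $Q_k$ be the value of $|W_n|^2$ for that block. With probability tending to one, $\ell(\cdot\,;\mathbf y)$ is bounded below, and then all the $L_k$ are finite and positive.

The empirical distribution function of the $Q_k$ at $q$ has mean tending to $F_*(q)$. Its variance is at most $3/K+\alpha(n)$, where $\alpha$ is the strong mixing coefficient. So the empirical law of the $Q_k$ converges weakly in probability to that of $Q$.

Let $G_N^*$ be obtained from $G^*$ by rounding to the nearest lattice point, so that $G_N^*\to G^*$. Fix a closed set $A\subset\mathcal P$ with $G^*\notin A$. We show that $\Pi_N(A)\xrightarrow{p}0$.

**A bounded contrast.** For $t>0$ define
$$\xi_t(G,q)=\log\left[\frac12+\frac12\min\left\{\frac1t,\ \frac{(\kappa(G^*,q)-2t)_+}{\kappa(G,q)+t}\right\}\right].$$
This is bounded and jointly continuous on $\mathcal P\times(0,\infty)$, and it increases as $t\downarrow0$. By monotone convergence, the inequality $(1+x)/2\ge\sqrt x$ and (4),
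$$\lim_{t\downarrow0}E\,\xi_t(G,Q)\ \ge\ \frac12\int F_*'\log\frac{F_*'}{F_G'}\,dq.$$
The right side is positive for $G\ne G^*$, because $F_G'$ is a sub-probability density different from $F_*'$.

The open sets $\{G:E\xi_t(G,Q)>0\}$ thus increase as $t\downarrow0$ and cover the compact set $A$. So there are $t,\delta>0$ with $E\xi_t(G,Q)\ge2\delta$ on $A$. The functions $\xi_t(G,\cdot)$ are uniformly bounded and equicontinuous. Hence, setting $\xi_t(G,0)=0$,
$$\sup_{G\in\mathcal P}\Big|\frac1K\sum_k\xi_t(G,Q_k)-E\,\xi_t(G,Q)\Big|\xrightarrow{p}0.\tag{C.1}$$

**Comparison with the midpoint.** Call block $k$ *good* if $Q_k>0$ and
$$\sup_\eta|L_k(\eta)-\kappa(\eta,Q_k)|\le t,\qquad|\kappa(G_N^*,Q_k)-\kappa(G^*,Q_k)|\le t.$$
By Lemma A.3, stationarity and the reduction in Section A.1, each block is good with probability tending to one, uniformly in $k$. So the proportion of blocks that are not good tends to zero in probability.

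For a lattice distribution $G$, put $G^\circ=(G+G_N^*)/2$. Then $\log\{L_k(G^\circ)/L_k(G)\}$ is at least $\xi_t(G,Q_k)$ for good blocks, and at least $-\log2$ for all blocks. By (C.1), with probability tending to one,
$$\prod_kL_k(G)\le e^{-K\delta}\prod_kL_k(G^\circ)\quad\text{for all lattice }G\in A.$$

The map $G\mapsto G^\circ$ sends the simplex into itself with Jacobian $2^{-(B-1)}$, and $\Pi$ is uniform on the simplex. Integrating the last inequality gives
$$\Pi_N(A)\le2^{B-1}e^{-K\delta}\to0.$$
Thus $\Pi_N$ concentrates at $G^*$, and its mean $\rho_N$ converges to $G^*$. The remaining claims follow from Theorem 2(i) and its proof. ∎

### C.2 Proof of Theorem 4

By (A.1), $N^{-1}\sum_ie_N(x_i)^2\xrightarrow{p}0$. Also $N^{-1}\sum_i\psi(x_i)\psi(x_i)^\top\xrightarrow{p}\Lambda$. The triangle inequality in $\mathbb R^N$ then gives
$$\sum_i\{\ell(\phi_N(h);x_i)-\ell(\phi_N(h');x_i)\}^2\xrightarrow{p}(h-h')^\top\Lambda(h-h'),$$
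uniformly for bounded $h,h'$. We may add this locally uniform convergence to the definition of a tame sequence.

Along such a sequence a minimiser $\hat\phi=\phi_N(\hat h)$ eventually exists, and $\hat h\to w$. The numerator of (7) is $D_N(\phi)$. So by Lemma A.1(b), for $h\ne w$,
$$\hat\eta(\phi_N(h))\to\frac{|h-w|^2}{(h-w)^\top\Lambda(h-w)}.$$
By Lemma A.1(a), the law of $h$ tends in total variation to $N(w,I/\eta_0)$, under which $(h-w)/|h-w|$ is uniform on the sphere. The law of $\hat\eta(\phi)$ therefore tends to $G^*$. ∎

## Appendix D: Proof of Theorem 5

By Assumption 3 and dominated convergence, $G$ calibrates the stages jointly exactly when
$$(X_1/\eta_1,\ X_2/\eta_2)\overset{d}{=}(|W^{(1)}|^2,\ |W^{(2)}|^2),\tag{D.1}$$
where $(\eta_1,\eta_2)\sim G$ is independent of $(X_1,X_2)$. If $\Lambda_{12}=0$, then $G_1^*\otimes G_2^*$ solves (D.1) by (5). The solution is unique, because, as in (4), the density of the left side determines the Laplace transform of $\eta_1^{d_1/2}\eta_2^{d_2/2}\,G(d\eta_1,d\eta_2)$.

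Conversely, suppose (D.1) holds. Taking Laplace transforms at $(s/2,t/2)$ gives $\Phi(s,t)^2P(s,t)=1$ for $s,t>0$, where
$$\Phi(s,t)=\int(1+s/\eta_1)^{-d_1/2}(1+t/\eta_2)^{-d_2/2}\,dG,\qquad P(s,t)=\det\begin{pmatrix}I+s\Lambda_{11}&s\Lambda_{12}\\ t\Lambda_{21}&I+t\Lambda_{22}\end{pmatrix}.$$

Let $\mathbb D=\mathbb C\setminus(-\infty,0]$. For $s$ in a compact subset of $\mathbb D$, the number $1+s/\eta$ lies in $\mathbb D$ and is bounded away from zero, uniformly in $\eta>0$. So $\Phi$ is holomorphic on $\mathbb D^2$. The identity $\Phi^2P=1$ extends to $\mathbb D^2$, one variable at a time. Hence the polynomial $P$ has no zeros there.

Take $s=\mathrm i$. Then
$$P(\mathrm i,t)=\det(I+\mathrm i\Lambda_{11})\det(I+t\Sigma),\qquad\Sigma=\Lambda_{22}-\mathrm i\,\Lambda_{21}(I+\mathrm i\Lambda_{11})^{-1}\Lambda_{12}.$$
A non-real eigenvalue $\mu$ of $\Sigma$ would give a zero at $t=-1/\mu\in\mathbb D$. All the eigenvalues are therefore real, and
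$$0=\operatorname{Im}\operatorname{tr}\Sigma=-\operatorname{tr}\{\Lambda_{21}(I+\Lambda_{11}^2)^{-1}\Lambda_{12}\}.$$
Since $(I+\Lambda_{11}^2)^{-1}$ is positive definite, $\Lambda_{12}=0$. ∎
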